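\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the optimal fidelity above capacity, up to a constant factor,\\
for low-noise quantum erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a finite-blocklength converse for arbitrary codes of dimension $M$ on $n$ systems of
dimension $d$. Let $F_T$ be the fidelity when the set $T$ is erased. If each system is erased with
probability at most $p$ given the earlier erasures, then $\E[F_T(M/d^{n-2|T|})^s]\le1$. One may
take $s=1/4$ when $(1+2p)(1+dp)\le2$, which for qubits allows $p\le0.207$. For fixed $d$ and small
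$p$ one may take $s=1-O(\sqrt p)$, whereas $s=1$ is impossible.

For the memoryless erasure channel with $(1+2p)(1+dp)<2$, this determines the optimal fidelity up
to a constant factor, including its prefactor $n^{-1/2}$, on an explicit interval of rates above
capacity. As $p\to0$, the interval covers a fraction $1-d^{-2}$ of the rates between the capacity
and $\log d$, and the formula can hold on no larger fraction. Under the same restriction on the
noise we obtain an averaged quantum Singleton bound without logarithmic loss, and strong converses
for correlated erasures. For all $p\le1/2$ we prove a weaker result, which gives the strong
converse exponent to within $(d+1)/d^2$ at every rate up to $\log d$.
\end{abstract}

\section{Introduction}

A strong converse says that the fidelity of every code tends to $0$ at rates above capacity. For
classical channels, Wolfowitz proved this with a bound based on the fluctuations of the
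information density \cite{wolfowitz}, and Arimoto gave an exponential bound \cite{arimoto}. Once a
strong converse is known, one asks for the exponent of the decay, and then for the decay itself.
One may also ask how much independence of the noise is needed, since channels with memory can
fail to have a strong converse \cite{dorlas}.

For quantum information, the basic test case is the erasure channel. With input dimension $d$ and
erasure probability $p\le1/2$, its capacity is $(1-2p)\log d$ \cite{bds}. Sharma and Warsi
\cite{sw} derived Arimoto-like and Wolfowitz-like bounds on the fidelity and applied them to this
channel. With
\begin{equation}\label{Lambda}
\Lambda(u):=\log\left[(1-p)d^{u}+p\,d^{-u}\right],
\end{equation}
their exponential bound at rate $R$ reads
\begin{equation}\label{swbound}
F\le\exp\left\{-\frac{n}{1+u}\,[uR-\Lambda(u)]\right\},\qquad 0<u\le1 ,
\end{equation}
and is proved for maximally entangled channel inputs.

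Morgan and Winter then gave a ``pretty strong'' converse for degradable channels \cite{mw}. Wilde
and Winter proved the strong converse for almost all erasure codes \cite{ww}, and Tomamichel, Wilde
and Winter proved it above the Rains information \cite{tww}. In 2026, Kondra \emph{et al.}\ proved
an exponential strong converse for all codes over degradable and antidegradable channels
\cite{kondra}. Cheng and Tomamichel \cite{ct} and Beigi and Tomamichel \cite{bt} did so for all
finite-dimensional memoryless channels. Ref.~\cite{ct} also expresses the exponent for entanglement
generation through a regularized R\'enyi coherent information, which involves an optimization over
unboundedly many channel uses.

The closest earlier work is that of Wilde \cite{wilde}. He showed that if $k\le p_0n$ with
$p_0<1/2$, and $\log_dM$ exceeds the Singleton value $n-2k$ by a suitable margin of order
$\log^2n$, then the fidelity averaged over all sets of $k$ erasures is at most $3n^{-2}$. From
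this he obtained the second-order coding rate with remainder $O(\log^2n)$. His results hold for
all $p<1/2$ and also for private communication.

Our main result, Theorem~\ref{main}, is a single inequality that holds for every code and every
blocklength, and allows correlated erasures. It requires the conditional erasure probabilities to
be at most $p_d$, the positive root of $(1+2p)(1+dp)=2$. Here $p_d>1/(d+4)$, and $p_d=0.207\ldots$
for qubits. The inequality has the following consequences.
\begin{enumerate}
\item For $k\le p_dn$, the fidelity averaged over all sets of $k$ erasures is at most
$2(d^{n-2k}/M)^{1/4}$. The power $1/4$ improves towards $1$ as $k/n\to0$
(Theorem~\ref{singleton}).
\item For $p\le p_d$, on an explicit interval of rates $R=(1-2\kappa)\log d$ above capacity, the
optimal fidelity is within a constant factor of $n^{-1/2}e^{-nD(\kappa\|p)}$
(Theorem~\ref{exact}). As $p\to0$, this interval exhausts the rates at which the formula can be
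true. In the corresponding range of $u$, the bound \eqref{swbound} holds for all codes and without
the divisor $1+u$.
\item For $p<p_d$, the remainder in the second-order expansion is $O(1)$ (Theorem~\ref{second}).
\item The strong converse holds for every stationary ergodic erasure process whose conditional
erasure probabilities are at most $p_d$. Under further conditions we find its exponent on an
interval of rates (Theorem~\ref{memory}).
\end{enumerate}
We do not prove these statements for all $p<1/2$, and we do not find the exact exponent at the
rates closest to $\log d$. For those cases Theorem~\ref{allp} gives the exponent up to an additive
error $(d+1)/d^2$.

The proofs in Refs.~\cite{kondra,wilde} rest on overlaps between pairs of decoders. We instead take
one vector for each erasure pattern, average these vectors, and bound the weight enumerator of the
average. The key step is Lemma~\ref{average}. The other tools are known. Weight enumerators and
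their relation to purities are due to Shor and Laflamme \cite{sl} and Rains \cite{rains}, and
similar expansions are used in entanglement sampling \cite{dfw}. The hypercontractive estimates
come from Refs.~\cite{mo,rx}. Reverse hypercontractivity has been used for strong converses in
Refs.~\cite{lhv,bdr}, and hypercontractivity of erasure channels is studied in Ref.~\cite{bao}.

Section~\ref{enum} develops the inequalities for weight enumerators, and Section~\ref{codes}
applies them to codes. Four lemmas are proved in the Appendix.

All systems are finite dimensional, $d\ge2$, and logarithms are natural. The binary relative
entropy is $D(\kappa\|p)$. The systems $A_1,\dots,A_n$ have dimension $d$, and
$A_J=\bigotimes_{i\in J}A_i$ for $J\subseteq[n]=\{1,\dots,n\}$. Vectors lie in
$A_{[n]}\otimes\mathcal H$, with $\mathcal H$ arbitrary, and need not be normalized. The reduction
of $\ket v\bra v$ to $A_J$ is $\rho_J(v)$. We write $\Tr$ for the trace, $\tr$ for the trace divided
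by the dimension, and $\|x\|_\alpha=(\tr|x|^\alpha)^{1/\alpha}$. A norm without subscript is the
Euclidean or the operator norm. The erased set is always $T$, and $S=[n]\setminus T$.

\section{Weight enumerators}\label{enum}

Let $W_a$, $a\in\mathbb Z_d^2$, be the Weyl unitaries on $\mathbb C^d$. They satisfy $W_0=\one$,
$\tr\,W_a^\dagger W_b=\delta_{ab}$ and $\sum_aW_a\otimes W_a^\dagger=d\,\mathrm{SWAP}$. For a string
$a=(a_1,\dots,a_n)$ let $W_a=\bigotimes_iW_{a_i}$, and let $|a|$ be the number of nonzero entries.
For $\mathbf t\in[0,\infty)^n$ define
\begin{equation}
Z_{\mathbf t}(v):=\sum_a\Big(\prod_{i:\,a_i\ne0}t_i\Big)\,|\bra vW_a\ket v|^2 .
\end{equation}
We write $Z_t$ when all entries equal $t$, and put $t_*:=1/(d+1)$. We use three properties.
\begin{enumerate}
\item $Z_{\mathbf t}(v)$ is nondecreasing in each $t_i$.
\item If $\mathbf t$ is the indicator of $J$, then $Z_{\mathbf t}(v)=d^{|J|}\Tr\rho_J(v)^2$. This is
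Parseval's identity.
\item If all $t_i\le t_*$, then
\begin{equation}\label{fourth}
Z_{\mathbf t}(v)=\E\,\|(L_1\otimes\cdots\otimes L_n)v\|^4 .
\end{equation}
Here the $L_i$ are independent. With probability $1-(d+1)t_i$ we set $L_i=\one$, and otherwise
$L_i=\sqrt d\,\ket y\bra y$ for a Haar-random unit vector $y$.
\end{enumerate}
To see \eqref{fourth}, note that $\E(\ket y\bra y)^{\otimes2}=(\one+\mathrm{SWAP})/(d(d+1))$ gives
\[
\E\,(L_i^\dagger L_i)^{\otimes2}=(1-t_i)\one+t_id\,\mathrm{SWAP}
=\one+t_i\sum_{a\ne0}W_a\otimes W_a^\dagger .
\]

\subsection{Averaging over erasure patterns}

For $0\le p<1$ define the decreasing function
\begin{equation}
\tau(p):=\frac{1-p}{d+1+2dp}\le t_* .
\end{equation}

\begin{lemma}\label{onesite}
Let $n=1$, $0\le r<1$ and $0\le t\le\tau(r)$. For any $\chi_0,\chi_1\in\mathbb C^d\otimes\mathcal H$,
\begin{equation}
Z_t\big((1-r)\chi_0+r\chi_1\big)\le(1-r)Z_{t_*}(\chi_0)+rZ_0(\chi_1).
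\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Call a random set $T\subseteq[n]$ \emph{$p$-bounded} if
\begin{equation}
\Pr\{i\in T\mid T\cap[i-1]\}\le p\quad\text{almost surely, for every }i .
\end{equation}
Conditioning successively shows that such a set satisfies
\begin{equation}\label{spread}
\Pr\{J\subseteq T\}\le p^{|J|}\qquad\text{for all }J\subseteq[n].
\end{equation}

\begin{lemma}\label{average}
Let $T$ be $p$-bounded, with $p<1$, and let $(\zeta_T)_{T\subseteq[n]}$ be any vectors. Then
\begin{equation}
Z_{\tau(p)}(\E\,\zeta_T)\le\E\left[d^{|S|}\,\Tr\rho_S(\zeta_T)^2\right].
\end{equation}
\end{lemma}
\begin{proof}
For $0\le i\le n$ let $v_i=\E[\zeta_T\mid T\cap[i]]$, and let
\[
t^{(i)}_j=\begin{cases}
t_*,&j\le i,\ j\notin T,\\
0,&j\le i,\ j\in T,\\
\tau(p),&j>i .
\end{cases}
\]
We claim that $Z_{\mathbf t^{(i)}}(v_i)$ is a submartingale.

Fix $T\cap[i-1]$, and let $r\le p$ be the conditional probability that $i\in T$. Then
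$v_{i-1}=(1-r)\chi_0+r\chi_1$, where $\chi_0$ and $\chi_1$ are the values of $v_i$ for $i\notin T$
and $i\in T$. (If $r=0$, take $\chi_1=0$.) The parameters at the positions $j\ne i$ are already
determined, do not change at this step, and are at most $t_*$. Let $L=\bigotimes_{j\ne i}L_j$ be
the corresponding random operator in \eqref{fourth}. Apply Lemma~\ref{onesite} at position $i$ to
$L\chi_0$ and $L\chi_1$, with $t=\tau(p)\le\tau(r)$ and with all other systems included in
$\mathcal H$. Averaging over $L$ proves the claim.

Hence $Z_{\tau(p)}(v_0)\le\E\,Z_{\mathbf t^{(n)}}(\zeta_T)$. Properties 1 and 2 complete the proof.
\end{proof}

\subsection{Norms of the erased systems}

For $2\le\alpha<\infty$ put
\begin{equation}
c_\alpha:=\begin{cases}
\alpha-1,&d=2,\\
(\alpha-1)(d^2-1)^{1-2/\alpha},&d\ge3 .
\end{cases}
\end{equation}
The next lemma is a form of hypercontractivity. The Appendix derives it from Refs.~\cite{mo,rx}.

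\begin{lemma}\label{hyper}
Every Hermitian operator $x=\sum_a\hat x(a)W_a$ on any number of $d$-dimensional systems satisfies
$\|x\|_\alpha^2\le\sum_ac_\alpha^{|a|}\,|\hat x(a)|^2$.
\end{lemma}

\begin{lemma}\label{erased}
Let $T$ be $p$-bounded, let $\alpha,\beta\in[2,\infty)$, and suppose $p\,c_\alpha c_\beta\le t\le1$.
Then, with $\theta=2/\beta$, every fixed vector $v$ satisfies
\begin{equation}
\E\,\big\|d^{|T|}\rho_T(v)\big\|_\alpha^2\le\|v\|^{4(1-\theta)}Z_t(v)^\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal D_\lambda$ be the linear map $W_a\mapsto\lambda^{|a|}W_a$. For $0\le\lambda\le1$ it is
a product of depolarizing channels. Thus $y=\mathcal D_{\sqrt t}\big(d^n\rho_{[n]}(v)\big)$ is
positive, with $\|y\|_1=\|v\|^2$ and $\|y\|_2^2=Z_t(v)$.

Let $\lambda=c_\beta^{-1/2}$ and $\beta'=\beta/(\beta-1)$. H\"older's inequality and
Lemma~\ref{hyper} give
\[
\|\mathcal D_\lambda y\|_2^2=\tr[y\,\mathcal D_{\lambda^2}y]
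\le\|y\|_{\beta'}\|\mathcal D_{\lambda^2}y\|_\beta\le\|y\|_{\beta'}\|\mathcal D_\lambda y\|_2 ,
\]
so $\|\mathcal D_\lambda y\|_2\le\|y\|_{\beta'}$. The Weyl expansion of $d^{|T|}\rho_T(v)$ consists
of the terms of $d^n\rho_{[n]}(v)$ that are supported in $T$. Therefore
\[
\E\,\big\|d^{|T|}\rho_T(v)\big\|_\alpha^2
\stackrel{a}{\le}Z_{pc_\alpha}(v)
\stackrel{b}{\le}Z_{t/c_\beta}(v)=\|\mathcal D_\lambda y\|_2^2
\le\|y\|_{\beta'}^2
\stackrel{c}{\le}\|y\|_1^{2(1-\theta)}\|y\|_2^{2\theta}.
\]
Step $a$ uses Lemma~\ref{hyper} and \eqref{spread}, step $b$ uses Property 1, and step $c$ is
H\"older's inequality with $1/\beta'=(1-\theta)+\theta/2$.
\end{proof}

\subsection{Admissible pairs}

Call $(p,s)\in(0,1)^2$ \emph{admissible} if there are $\alpha,\beta\in[2,\infty)$ with
\begin{equation}\label{adm}
p\,c_\alpha c_\beta\le\tau(p),\qquad s\le\frac{1-1/\alpha}{1+2/\beta}.
\end{equation}
Decreasing $p$ or $s$ preserves admissibility. The following choices will be used.
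\begin{itemize}
\item Taking $\alpha=\beta=2$ shows that $(p,1/4)$ is admissible when $p\le\tau(p)$. This condition
is $(1+2p)(1+dp)\le2$, that is, $p\le p_d$.
\item For qubits, $(1/5,1/4)$, $(1/30,1/2)$ and $(1/240,3/4)$ are admissible. Take
$(\alpha,\beta)=(2,2)$, $(4,4)$ and $(8,12)$, respectively.
\item For every $d$, the pair $(p,s)$ is admissible if
\begin{equation}\label{nearone}
0<s\le1-3d^2\sqrt{(d+4)p}.
\end{equation}
Indeed, take $\alpha=\beta=1/\big(d^2\sqrt{(d+4)p}\big)>3$. Since $c_\alpha\le d^2\alpha$ and
$p\le1/(d+4)$, we get $pc_\alpha^2\le1/(d+4)\le\tau(p)$. Also
$(1-1/\alpha)/(1+2/\alpha)\ge1-3/\alpha$.
\end{itemize}

We now combine Lemmas~\ref{average} and \ref{erased}. Vectors that have small rank on the erased
systems and small eigenvalues on the surviving systems must have a small average.

\begin{lemma}\label{flat}
Let $(p,s)$ be admissible and let $T$ be $p$-bounded. Let $\mathcal A$ be a family of $k$-element
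subsets of $[n]$, let $\pi=\Pr\{T\in\mathcal A\}$, and let $M,N\ge1$. Suppose that $\zeta_T=0$ for
$T\notin\mathcal A$, and that for $T\in\mathcal A$
\begin{equation}\label{flathyp}
\|\zeta_T\|\le1,\qquad\operatorname{rank}\rho_T(\zeta_T)\le N,\qquad
\rho_S(\zeta_T)\le\frac{\one}{MN}.
\end{equation}
Then $v=\E\,\zeta_T$ satisfies $\|v\|^2\le\pi\,(d^{n-2k}/M)^s$.
\end{lemma}
\begin{proof}
Assume $v\ne0$. Take $\alpha,\beta$ as in \eqref{adm}, and put $\gamma=1-1/\alpha$ and
$\theta=2/\beta$. Then $\theta/2\le1/2\le\gamma<1$. Since $\|v\|^2\le\pi^2\le\pi$, it suffices to
treat the largest exponent $s=\gamma/(1+\theta)$.

Let $b=d^{n-k}/(MN)$ and $b_-=\min\{1,b\}$. By \eqref{flathyp}, $\|\zeta_T\|^2\le b_-$ and
$d^{|S|}\Tr\rho_S(\zeta_T)^2\le b$ for $T\in\mathcal A$. Lemma~\ref{average} gives
\begin{equation}\label{Zbound}
Z_{\tau(p)}(v)\le\pi b .
\end{equation}

For $T\in\mathcal A$ let $\Pi_T$ be the support projector of $\rho_T(\zeta_T)$, so that
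$\Pi_T\zeta_T=\zeta_T$. With $x_T=d^{|T|}\rho_T(v)$, H\"older's inequality gives
$\|\Pi_Tv\|^2=\tr[\Pi_Tx_T]\le(N/d^k)^\gamma\|x_T\|_\alpha$. Hence
\begin{align*}
\|v\|^2=\E\,\langle v|\zeta_T\rangle
&\stackrel{a}{\le}b_-^{1/2}(N/d^k)^{\gamma/2}\;\E\big[1_{\{T\in\mathcal A\}}\|x_T\|_\alpha^{1/2}\big]\\
&\stackrel{b}{\le}b_-^{1/2}(N/d^k)^{\gamma/2}\,\pi^{3/4}\big(\E\|x_T\|_\alpha^2\big)^{1/4}\\
&\stackrel{c}{\le}b_-^{1/2}(N/d^k)^{\gamma/2}\,\pi^{3/4}\,\|v\|^{1-\theta}(\pi b)^{\theta/4}.
\end{align*}
Step $a$ is the Cauchy--Schwarz inequality, step $b$ is H\"older's inequality, and step $c$ uses
Lemma~\ref{erased} with $t=\tau(p)$ together with \eqref{Zbound}. Rearranging and squaring,
\[
\|v\|^{2(1+\theta)}\le\pi^{(3+\theta)/2}\,(N/d^k)^\gamma\,b_-b^{\theta/2}.
\]
We have $b_-b^{\theta/2}\le b^\gamma$, because $\theta/2\le\gamma$ covers the case $b\ge1$ and
$1+\theta/2\ge\gamma$ covers the case $b<1$. Also $\pi^{(3+\theta)/2}\le\pi^{1+\theta}$, because
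$\theta\le1$. Finally $bN/d^k=d^{n-2k}/M$. Taking the $(1+\theta)$-th root proves the claim.
\end{proof}

\section{Quantum information over the erasure channel}\label{codes}

\subsection{Information processing task and converse}

Alice prepares a state $\psi$ on $A_0A_{[n]}$, where the reference $A_0$ has dimension $M$, and sends
$A_{[n]}$. A random set $T$, independent of the input, is erased. Bob learns $T$ and applies a
decoding channel $\mathcal R_T$ from $A_S$ to a copy $\hat A_0$ of $A_0$. Let $\ket\phi$ be the
maximally entangled vector on $A_0\hat A_0$. The conditional and the overall fidelity are
\begin{equation}
F_T:=\bra\phi(\mathrm{id}\otimes\mathcal R_T)(\Tr_{A_T}\psi)\ket\phi,\qquad F:=\E\,F_T .
\end{equation}
We call this an $(n,M)$ code and write $F^*(n,M)$ for the supremum of $F$.

The transmission codes of Ref.~\cite{sw} are those in which $\psi$ is obtained by encoding half of
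a maximally entangled state. Our upper bounds hold for every $\psi$, and our lower bounds use
transmission codes. All results about $F^*$ therefore hold for either class of codes.

Define
\begin{equation}
\Delta_T:=\frac{M}{d^{\,n-2|T|}},
\end{equation}
the factor by which $M$ exceeds the Singleton value for $|T|$ erasures.

\begin{theorem}\label{main}
Let $(p,s)$ be admissible and let $T$ be $p$-bounded. Then every $(n,M)$ code satisfies
\begin{equation}\label{maineq}
\E\left[F_T\,\Delta_T^{\,s}\right]\le1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu$ be the law of $T$, and let $G$ be the left side of \eqref{maineq}. As $G$ is linear in
$\psi$, we may assume that $\psi$ is pure. Let $U_T:A_S\to\hat A_0E_T$ be a Stinespring isometry of
$\mathcal R_T$. Take the Schmidt decomposition across $E_T$ and $A_T$,
\[
(\bra\phi\otimes\one)U_T\ket\psi=\sum_j\lambda_{T,j}\ket{e_{T,j}}\ket{f_{T,j}},
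\qquad\lambda_{T,j}>0 .
\]
Then $F_T=\sum_j\lambda_{T,j}^2$. Let $\mathcal X$ be the finite set of pairs $(T,j)$, which we may
assume to be nonempty. We have $G=\sum_{(T,j)\in\mathcal X}\mu(T)\Delta_T^s\lambda_{T,j}^2$.

We make the Schmidt coefficients equal by passing to a type class. Consider $m$ copies of the code
with independent erased sets. This is an $(nm,M^m)$ code, and its erased set
$\mathbf T=(T_1,\dots,T_m)$ is again $p$-bounded. Expand $G^m$ as a sum over strings in
$\mathcal X^m$. There are at most $(m+1)^{|\mathcal X|}$ types, so some type class contributes at
least $G^m/(m+1)^{|\mathcal X|}$.

Let $\mathcal A$ be the set of patterns $\mathbf T$ that occur in this class, and let
$\pi=\Pr\{\mathbf T\in\mathcal A\}$. The class is a single orbit under permutations of the copies.
Hence all $\mathbf T\in\mathcal A$ have the same total size $k$, each occurs in the same number $N$
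of strings, and all strings have the same product $\lambda$ of Schmidt coefficients. With
$\Delta=M^m/d^{nm-2k}$, the contribution of the class is $\pi N\lambda^2\Delta^s$.

For $\mathbf T\in\mathcal A$ define
\[
\zeta_{\mathbf T}=U_{\mathbf T}^\dagger\Big(\ket\phi^{\otimes m}\otimes
\frac1{\sqrt N}\sum_{\mathbf j}\ket{e_{\mathbf T,\mathbf j}}\ket{f_{\mathbf T,\mathbf j}}\Big).
\]
Bold subscripts denote tensor products over the copies, and the sum is over the $N$ strings
$(\mathbf T,\mathbf j)$ in the class. Put $\zeta_{\mathbf T}=0$ for the other patterns.

The vector in parentheses is a unit vector. Its marginal on the erased systems has rank $N$, and
its marginal on Bob's systems is at most $\one/(M^mN)$. The map $U_{\mathbf T}^\dagger$ is a
contraction acting only on Bob's systems. Thus \eqref{flathyp} holds with $M^m$ in place of $M$.
Moreover $\langle\zeta_{\mathbf T}|\psi^{\otimes m}\rangle=\sqrt N\lambda$ for
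$\mathbf T\in\mathcal A$. By the Cauchy--Schwarz inequality and Lemma~\ref{flat},
\[
\pi^2N\lambda^2\le\|\E\,\zeta_{\mathbf T}\|^2\le\pi\Delta^{-s}.
\]
The class therefore contributes at most $1$. So $G^m\le(m+1)^{|\mathcal X|}$ for all $m$, which
gives $G\le1$.
\end{proof}

Some restriction on $(p,s)$ is necessary. For $n=M=1$, inequality \eqref{maineq} reads
$(1-p)d^{-s}+pd^s\le1$, which forces $p\le1/(1+d^s)$. So for fixed $s$ the allowed erasure
probability must tend to $0$ as $d$ grows.

Furthermore, \eqref{maineq} is false at $s=1$ for every $p>0$. Take $n=1$ and $M=d$, and let Bob
keep the system if it arrives and output $\ket0$ otherwise. The left side is then the expectation
of $(1-p)\ket\phi\bra\phi+pd\,\ket0\bra0\otimes\one$ in $\psi$. This expectation equals $1$ at
$\ket\phi$, which is not an eigenvector, so its maximum exceeds $1$.

Allowing correlations in Theorem~\ref{main} lets us fix the number of erasures at the cost of a
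factor $2$. Conditioning independent erasures on their number would cost a factor of order
$\sqrt n$. Let $\bar F_k$ be the average of $F_T$ over all $T$ with $|T|=k$.

\begin{theorem}[Averaged Singleton bound]\label{singleton}
Let $(p,s)$ be admissible. For every $(n,M)$ code and every integer $0\le k\le pn$,
\begin{equation}
\bar F_k\le2\left(\frac{d^{\,n-2k}}{M}\right)^{s}.
\end{equation}
\end{theorem}
\begin{proof}
Fix an ordering of the positions. Erase them independently with probability $k/n$, in this order,
and stop erasing once $k$ erasures have occurred. After relabelling the positions, this set is
$p$-bounded, so \eqref{maineq} applies.

The set has $k$ elements with probability $\Pr\{\mathrm{Bin}(n,k/n)\ge k\}$. This is at least
$1/2$, since a binomial distribution with integer mean has that mean as its median \cite{kb}. Now
average \eqref{maineq} over all orderings. Given $|T|=k$, the set $T$ is then uniformly
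distributed. Dropping the terms with $|T|<k$ leaves $\frac12\bar F_k(M/d^{n-2k})^s\le1$.
\end{proof}

In the other direction we use the standard random coding estimate (compare
Refs.~\cite{hhwy,wilde}). A proof is included in the Appendix.

\begin{lemma}\label{achieve}
For every distribution of $T$ and every $M\le d^n$, some transmission code has
$F\ge\E[(1+\Delta_T)^{-1}]$.
\end{lemma}

\subsection{Quantum error exponent and its prefactor}\label{expsec}

Let the erasures be independent with probability $0<p\le1/2$. Put
\begin{equation}
\kappa(u):=\frac{p}{p+(1-p)d^{2u}} .
\end{equation}
From \eqref{Lambda} we get $\Lambda'(u)=(1-2\kappa(u))\log d$ and
$D(\kappa(u)\|p)=u\Lambda'(u)-\Lambda(u)$. In particular, $\Lambda'(0)$ is the capacity.

Reweighting the law of $T$ by $\Delta_T^{-u}$ gives independent erasures with probability
$\kappa(u)$, and the normalizing constant is $M^{-u}e^{n\Lambda(u)}$. Apply Theorem~\ref{main} to
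the reweighted law. Whenever $(\kappa(u),u)$ is admissible, every code satisfies
\begin{equation}\label{arimoto}
F\le M^{-u}e^{n\Lambda(u)} .
\end{equation}
This is \eqref{swbound} for all codes and without the divisor $1+u$. The next theorem shows that
its exponent is exact and supplies the missing polynomial factor.

\begin{theorem}\label{exact}
Let $u>0$, $\kappa=\kappa(u)$ and $R=(1-2\kappa)\log d$. Suppose that some admissible pair
$(\hat p,s)$ has $\hat p>\kappa$ and $s>u$. Then there are constants $0<C_1\le C_2$ such that, for
all $n\ge1$,
\begin{equation}\label{theta}
\frac{C_1}{\sqrt n}\,e^{-nD(\kappa\|p)}\le F^*\big(n,\lceil e^{nR}\rceil\big)
\le\frac{C_2}{\sqrt n}\,e^{-nD(\kappa\|p)} .
\end{equation}
In particular, if $(p,s)$ is admissible, then \eqref{theta} holds at every rate
$\Lambda'(0)<R<\Lambda'(s)$.
\end{theorem}
\begin{proof}
Let $B_r(k)=\binom nkr^k(1-r)^{n-k}$ and $z_k=d^{2(k-\kappa n)}$. Since
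$d^{2u}=p(1-\kappa)/(\kappa(1-p))$,
\begin{equation}\label{tilt}
B_p(k)=e^{-nD(\kappa\|p)}B_\kappa(k)\,z_k^u .
\end{equation}
For $M=\lceil e^{nR}\rceil$ and $|T|=k$ we have $z_k\le\Delta_T\le2z_k$. By Stirling's formula,
both $\max_kB_\kappa(k)$ and $B_\kappa(\lfloor\kappa n\rfloor)$ are of exact order $n^{-1/2}$.

For the lower bound, keep only the patterns of size $k=\lfloor\kappa n\rfloor$ in
Lemma~\ref{achieve}. There $d^{-2}\le z_k\le1$, and \eqref{tilt} gives the claim.

For the upper bound, \eqref{tilt} gives
\[
e^{nD(\kappa\|p)}F=\sum_kB_\kappa(k)\,\bar F_k\,z_k^u .
\]
We split this sum into three parts. For $k\le\kappa n$ we use $\bar F_k\le1$. The $z_k^u$ form a
geometric series with largest term at most $1$, so this part is $O(n^{-1/2})$. For
$\kappa n<k\le\hat pn$, Theorem~\ref{singleton} gives $\bar F_kz_k^u\le2z_k^{-(s-u)}$. This is again
geometric, so this part is also $O(n^{-1/2})$. Finally, Theorem~\ref{main} applied to independent
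erasures with probability $\kappa$ gives
\[
\sum_{k>\hat pn}B_\kappa(k)\bar F_kz_k^u
\le d^{-2(s-u)(\hat p-\kappa)n}\sum_kB_\kappa(k)\bar F_kz_k^s
\le d^{-2(s-u)(\hat p-\kappa)n}.
\]
All three bounds are independent of the code. For the last statement take $\hat p=p$.
\end{proof}

We now compare this interval of rates with the largest possible one. Define
\begin{equation}
E_1(R):=\max_{0\le u\le1}\,[uR-\Lambda(u)],\qquad
e_n(R):=-\frac1n\log F^*\big(n,\lceil e^{nR}\rceil\big).
\end{equation}
Let $0\le R\le\log d$ and let $u$ attain the maximum. Then
$\max\{R-\Lambda'(u),0\}=u(R-\Lambda'(u))$. Keeping the patterns of size
$\lfloor\kappa(u)n\rfloor$ in Lemma~\ref{achieve}, we get
\begin{equation}\label{upperexp}
\limsup_ne_n(R)\le D(\kappa(u)\|p)+u(R-\Lambda'(u))=E_1(R).
\end{equation}
For $R=(1-2\kappa)\log d>\Lambda'(1)$, strict convexity of $\Lambda$ gives $E_1(R)<D(\kappa\|p)$.
So \eqref{theta} is false above $\Lambda'(1)$.

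The interval $(\Lambda'(0),\Lambda'(s))$ is a fraction $1-1/(p+(1-p)d^{2s})$ of the rates between
the capacity and $\log d$. By \eqref{nearone} we may let $s\to1$ as $p\to0$. The fraction then
tends to $1-d^{-2}$, which is also the limit for the largest possible interval
$(\Lambda'(0),\Lambda'(1)]$. For qubits with $p=1/5$, $1/30$ and $1/240$, Theorem~\ref{exact}
covers more than $24\%$, $49\%$ and $64\%$ of these rates, and no more than $75\%$ is possible.

At the remaining rates we still have a multiplicative estimate. The function $uR-\Lambda(u)$ is
concave and vanishes at $u=0$. Hence, if $(p,s)$ is admissible, \eqref{arimoto} gives
$\liminf_ne_n(R)\ge sE_1(R)$ at every rate.

\subsection{Wolfowitz converse}

Let $M^*(n,\varepsilon)$ be the largest $M$ with $F^*(n,M)\ge1-\varepsilon$, and let $\Phi$ be the
standard normal distribution function.

\begin{theorem}\label{second}
Let the erasures be independent with probability $0<p<p_d$. There is a constant $C$ such that, for
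all $n$ and $M$,
\begin{equation}\label{wolf}
\big|F^*(n,M)-\Pr\{\Delta_T\le1\}\big|\le C/\sqrt n .
\end{equation}
Consequently, for each $0<\varepsilon<1$,
\begin{equation}\label{secondeq}
\log_dM^*(n,\varepsilon)=n(1-2p)+2\sqrt{np(1-p)}\;\Phi^{-1}(\varepsilon)+O(1).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{achieve} and by Theorem~\ref{singleton} for the pair $(p_d,1/4)$,
\[
-\E\big[\Delta_T1_{\{\Delta_T\le1\}}\big]\le F^*(n,M)-\Pr\{\Delta_T\le1\}
\le2\,\E\big[\Delta_T^{-1/4}1_{\{\Delta_T>1\}}\big]+\Pr\{|T|>p_dn\}.
\]
(For $M>d^n$ the left inequality is trivial.) Each expectation is at most
$\max_kB_p(k)=O(n^{-1/2})$ times a convergent geometric series. The last probability is
exponentially small. This proves \eqref{wolf}. The Berry--Esseen theorem for $n-2|T|$ then gives
\eqref{secondeq}.
\end{proof}

The achievability half of \eqref{secondeq} was already known; see Ref.~\cite{wilde} and the
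references there.

\subsection{Strong converse for correlated erasures}

\begin{theorem}\label{memory}
Let $(p,s)$ be admissible. For each $n$, let $T$ be $p$-bounded with law $\mu_n$.
\begin{enumerate}
\item[(i)] For every $L\ge1$, every code satisfies $F\le\Pr\{\Delta_T\le L\}+L^{-s}$. If
$|T|/n\to\bar p$ in probability, then $F^*(n,\lceil e^{nR}\rceil)$ tends to $1$ for
$0\le R<(1-2\bar p)\log d$ and to $0$ for $R>(1-2\bar p)\log d$.
\item[(ii)] Suppose that $(1-p)\mu_n(T\cup\{i\})\le p\,\mu_n(T)$ whenever $i\notin T$. Then every
code satisfies $F\le\E\,\Delta_T^{-u}$ for $0<u\le s$. Suppose in addition that
$\Lambda_\mu(u)=\lim_n\frac1n\log\E\,d^{\,u(n-2|T|)}$ exists and is differentiable on $\mathbb R$.
Then
\[
\lim_ne_n(R)=uR-\Lambda_\mu(u)\qquad\text{for }R=\Lambda_\mu'(u),\quad0<u\le s .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Theorem~\ref{main} gives $\E[F_T1_{\{\Delta_T>L\}}]\le L^{-s}$, which proves the bound. Taking
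$L=n$ gives the strong converse, and Lemma~\ref{achieve} gives the direct part.

(ii) Let $\nu(T)=\mu_n(T)\Delta_T^{-u}/\E\Delta_T^{-u}$. Adding an element to $T$ decreases
$\Delta_T^{-u}$, so $\nu$ satisfies the same hypothesis as $\mu_n$. Under $\nu$, each position is
therefore erased with probability at most $p$ given all the others. In particular $\nu$ is
$p$-bounded, and Theorem~\ref{main} for $\nu$ is the inequality $F\le\E\,\Delta_T^{-u}$. This gives
$\liminf_ne_n(R)\ge uR-\Lambda_\mu(u)$.

For the other direction, convexity and Jensen's inequality give $(1-2p)\log d\le R\le\log d$, so
Lemma~\ref{achieve} applies. By the G\"artner--Ellis theorem \cite{dz}, $(1-2|T|/n)\log d$ obeys a
large deviation principle whose rate function at $R$ is $uR-\Lambda_\mu(u)$. On the event that this
variable is within $\eta$ of $R$, we have $\Delta_T\le2e^{n\eta}$. Lemma~\ref{achieve} now gives
$\limsup_ne_n(R)\le uR-\Lambda_\mu(u)+\eta$ for every $\eta>0$.
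\end{proof}

Part (i) applies to every stationary ergodic $p_d$-bounded erasure process. The first hypothesis in
(ii) holds whenever the erasures are independent given some hidden process, with probabilities at
most $p$.

A small average erasure frequency is not enough. Suppose that one residue class modulo $\ell$,
chosen uniformly, is erased. Then $\bar p=1/\ell$. A code that leaves one class unused has rate
$(1-\bar p)\log d$ and fidelity at least $1/\ell$.

\subsection{Larger erasure probabilities}

We return to independent erasures and give an approximate form of \eqref{arimoto} for every
$p\le1/2$. The method is the signed averaging of decoder overlaps from Refs.~\cite{kondra,wilde},
with the three-lines theorem in place of polynomial approximation.

With $U_T$ as in the proof of Theorem~\ref{main}, define the contraction
$V_T=U_T^\dagger(\ket\phi\otimes\one)$ from $E_TA_T$ to $A_0A_{[n]}$. Then
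$F_T=\Tr[\psi V_TV_T^\dagger]$. The next lemma is a version of the overlap bound of
Ref.~\cite{kondra}, and is proved in the Appendix.

\begin{lemma}\label{overlap}
For all $T,T'\subseteq[n]$ with complements $S,S'$, we have
$\|V_T^\dagger V_{T'}\|\le d^{|S\cap S'|}/M$.
\end{lemma}

\begin{theorem}\label{allp}
Let $0<p\le1/2$, $0<u<1$ and $\delta=d^{-2}\big(p/(1-p)\big)^{1/u}$. Every $(n,M)$ code satisfies
\begin{equation}\label{allpeq}
F\le M^{-u}e^{n\Lambda(u)}\big(1+(d+1)\delta\big)^{un}.
\end{equation}
Hence, for $0\le R\le\log d$,
\[
E_1(R)-\frac{d+1}{d^2}\le\liminf_ne_n(R)\le\limsup_ne_n(R)\le E_1(R).
\]
\end{theorem}
\begin{proof}
Put $r=\delta^u=d^{-2u}p/(1-p)<1$. For $0\le\operatorname{Re}z\le1$ let $w=\delta^z$ and
\[
K(z)=\frac1{1-rw}\begin{pmatrix}1-r&\sqrt r\,(1-w)\\ \sqrt r\,(1-w)&(1-r)w\end{pmatrix},\qquad
J(z)=Y(z)K(z)Y(z),
\]
where $Y(z)=\operatorname{diag}(d^{-z/2},d^{z/2})$. The first index stands for a surviving position
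and the second for an erased one. The matrix $K(z)$ has the orthogonal eigenvectors $(1,\sqrt r)$
and $(-\sqrt r,1)$, with eigenvalues $1$ and $(w-r)/(1-rw)$. Thus $\|K(z)\|\le1$.

Let $\Gamma(z)$ be the block operator with blocks $[J(z)^{\otimes n}]_{T,T'}V_T^\dagger V_{T'}$. It
is bounded and analytic on the strip. We estimate it at $z=u$ and on the two boundary lines.

At $z=u$ we have $w=r$, and $J(u)$ is $e^{-\Lambda(u)}$ times the projector onto
$(\sqrt{1-p},\sqrt p)$. So $e^{n\Lambda(u)}\Gamma(u)$ is the Gram matrix of the operators
$\sqrt{\mu(T)}\,V_T$, where $\mu$ is the law of $T$. Its norm is $\|\E\,V_TV_T^\dagger\|\ge F$.

On $\operatorname{Re}z=0$, $Y(z)$ is unitary, and $\Gamma(z)$ is the compression of
$J(z)^{\otimes n}\otimes\one$ by the contraction $\bigoplus_TV_T$. So $\|\Gamma(z)\|\le1$.

On $\operatorname{Re}z=1$ we have $|w|=\delta$. Replacing each block by its norm and using
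Lemma~\ref{overlap} gives $\|\Gamma(z)\|\le\|H\|^n/M$, where
\[
H=\frac1{1-r\delta}\begin{pmatrix}1-r&\sqrt r\,(1+\delta)\\
\sqrt r\,(1+\delta)&d(1-r)\delta\end{pmatrix}.
\]
The Schur test with the vector $(1,\sqrt r)$ gives
\[
\|H\|\le\frac{1+(d+1)\delta-dr\delta}{1-r\delta}\le1+(d+1)\delta .
\]
The last step uses $1+(d+1)\delta\le d$, which holds because $\delta\le d^{-2}$.

The three-lines theorem gives $\|\Gamma(u)\|\le(\|H\|^n/M)^u$, and \eqref{allpeq} follows.
Optimizing over $u$ and using \eqref{upperexp} gives the last statement.
\end{proof}

\appendix
\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{onesite}]
The case $r=0$ is Property 1, so let $r>0$. Put $\bar r=1-r$ and $v=\bar r\chi_0+r\chi_1$. For a
vector $\chi$ let $\rho(\chi)$ be its reduction to $\mathbb C^d$, and write
\[
Z_t(\chi)=\|\chi\|^4+t\,h(\chi)^2,\qquad h(\chi)^2=\sum_{a\ne0}\big|\Tr[W_a\rho(\chi)]\big|^2 .
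\]
Let $\xi=\chi_1-\chi_0$ and $\omega=(v+\chi_0)/2$. Then
\[
\chi_0=\omega-\tfrac r2\xi,\qquad v=\omega+\tfrac r2\xi,\qquad\chi_1=\omega+(1-\tfrac r2)\xi .
\]
Put $x=\|\xi\|^2$, $y=\|\omega\|^2$ and $c=\operatorname{Re}\langle\omega|\xi\rangle$, so that
$c^2\le xy$.

We first bound $h(v)$. We have $\ket v\bra v-\ket{\chi_0}\bra{\chi_0}=rX$ with
$X=\ket\xi\bra\omega+\ket\omega\bra\xi$. The operator $X$ is a difference of two positive operators
of rank at most one, so it has at most one positive and at most one negative eigenvalue. Hence
$\Tr_{\mathcal H}X=\lambda_+\sigma_+-\lambda_-\sigma_-$, with states $\sigma_\pm$, numbers
$\lambda_\pm\ge0$, and $\lambda_+^2+\lambda_-^2=\Tr X^2$. Since $\Tr\sigma_+\sigma_-\ge0$,
\[
\Tr(\Tr_{\mathcal H}X)^2\le\Tr X^2=2xy+2\operatorname{Re}\big(\langle\omega|\xi\rangle^2\big)
\le2(xy+c^2).
\]
By the triangle inequality and Parseval's identity, $h(v)\le h(\chi_0)+g$, where
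$g^2=2dr^2(xy+c^2)$. The Cauchy--Schwarz inequality gives
\[
\big(h(\chi_0)+g\big)^2\le\Big(\frac{d+1}{\bar r}+\frac{2dr}{\bar r}\Big)
\Big(\frac{\bar r}{d+1}h(\chi_0)^2+\frac{\bar r}{2dr}g^2\Big).
\]
The first factor on the right is $1/\tau(r)$. Therefore
\begin{equation}\label{loss}
t\,h(v)^2\le\bar r\,t_*h(\chi_0)^2+r\bar r\,(xy+c^2).
\end{equation}

The last term is paid for by the convexity of $\|\cdot\|^4$. We have
\[
\bar r\|\chi_0\|^2+r\|\chi_1\|^2=\|v\|^2+r\bar rx,\qquad
\|\chi_1\|^2-\|\chi_0\|^2=2c+\bar rx,\qquad\|v\|^2=y+rc+\tfrac{r^2}4x .
\]
Writing a second moment as a squared mean plus a variance, we get
\begin{align*}
\frac{\bar r\|\chi_0\|^4+r\|\chi_1\|^4-\|v\|^4}{r\bar r}
&=2\|v\|^2x+r\bar rx^2+(2c+\bar rx)^2\\
&=2xy+\big(2c+(1-\tfrac r2)x\big)^2+\tfrac{r^2}4x^2\;\ge\;xy+c^2 .
\end{align*}
Together with \eqref{loss} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hyper}]
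For qubits, Montanaro and Osborne \cite{mo} prove that
$\|\mathcal D_\lambda y\|_\alpha\le\|y\|_2$ for Hermitian $y$, $\alpha\ge2$ and
$0\le\lambda\le(\alpha-1)^{-1/2}$. Apply this with $\lambda=(\alpha-1)^{-1/2}$ and
$y=\mathcal D_{1/\lambda}x$.

For general $d$ we use the inequality of Ricard and Xu \cite{rx}. If $\mathcal E$ is the
trace-preserving conditional expectation onto a subalgebra and $2\le\alpha<\infty$, then every
operator $x$ satisfies
\[
\|x\|_\alpha^2\le\|\mathcal Ex\|_\alpha^2+(\alpha-1)\|x-\mathcal Ex\|_\alpha^2 .
\]
Expand in the first system, $x=\one\otimes x_0+\sum_{a\ne0}W_a\otimes x_a$, and take
$\mathcal Ex=\one\otimes x_0$. Consider the map $(x_a)_{a\ne0}\mapsto\sum_{a\ne0}W_a\otimes x_a$,
from the norm $(\sum_a\|x_a\|_\alpha^2)^{1/2}$ to the norm $\|\cdot\|_\alpha$. It has norm $1$ for
$\alpha=2$, and norm at most $\sqrt{d^2-1}$ for $\alpha=\infty$. By complex interpolation, its
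squared norm is at most $(d^2-1)^{1-2/\alpha}$. Hence
\[
\|x\|_\alpha^2\le\|x_0\|_\alpha^2+c_\alpha\sum_{a\ne0}\|x_a\|_\alpha^2 .
\]
This step does not require $x$ to be Hermitian, so it can be repeated for each system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{achieve}]
Encode half of $\ket\phi$ with a Haar-random isometry. Let $\psi$ be the resulting vector and $\Pi$
the projector onto the code space, so that $\rho_{[n]}(\psi)=\Pi/M$. By Uhlmann's theorem, for each
$T$ some decoder achieves at least the fidelity between the marginal of $\psi$ on $A_0A_T$ and the
maximally mixed state. That marginal has the same nonzero eigenvalues as $\rho_S(\psi)$. With
H\"older's inequality this gives
\[
F_T\ge\frac{\big(\Tr\sqrt{\rho_S(\psi)}\big)^2}{Md^{|T|}}\ge\frac1{Md^{|T|}\,\Tr\rho_S(\psi)^2}.
\]
With $L=d^n$, the Haar average of $\Pi\otimes\Pi$ is $a\one+b\,\mathrm{SWAP}$, where
\[
a=\frac{M(ML-1)}{L(L^2-1)}\le\frac{M^2}{L^2},\qquad b=\frac{M(L-M)}{L(L^2-1)}\le\frac M{L^2}.
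\]
So the Haar average of $\Tr\rho_S(\psi)^2$ is at most $d^{-|S|}+M^{-1}d^{-|T|}$. By Jensen's
inequality, the Haar average of $F_T$ is at least $(1+\Delta_T)^{-1}$. Average over $T$ and choose an
encoder that is no worse than the mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{overlap}]
Write $V_T=M^{-1/2}\sum_{j=1}^M\ket j\otimes X_j\otimes\one_{A_T}$, where
$X_j=U_T^\dagger(\ket j\otimes\one)$ maps $E_T$ to $A_S$. Then $\sum_jX_jX_j^\dagger=\one$. For
$\ket c$ in an orthonormal basis of $A_{S\cap S'}$, put $X_{jc}=(\bra c\otimes\one)X_j$, so that
$\sum_jX_{jc}X_{jc}^\dagger=\one$. Define $X'_{jc}$ in the same way from $T'$. Up to the order of
the tensor factors,
\[
V_T^\dagger V_{T'}=\frac1M\sum_c\Big(\sum_jX_{jc}^\dagger\otimes X'_{jc}\Big)
\otimes\one_{A_{T\cap T'}} .
\]
Each inner sum is the product of the row $(\one\otimes X'_{jc})_j$ and the column
$(X_{jc}^\dagger\otimes\one)_j$, and both have norm $1$. There are $d^{|S\cap S'|}$ values of $c$.
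\end{proof}

\end{document}
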